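# The Sensitivity Exponent of Query Relaxation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query relaxation, introduced by Xiao and Tao, lets a differentially private database serve a range count query by adding and subtracting at most ξ noisy answers that it has already released. We ask how large the $L_1$ sensitivity of the released queries must be if *every* query is to be served in this way.

Consider $d$ attributes with $n$ values each, allow relaxation error ρ, and let $N=\min\{n,1/\rho\}$. For fixed $d$ and ξ, the answer is $N^{\tau}$ up to a polylogarithmic factor. The exponent τ is the optimum of a geometric problem: write a cube of side 2 as a signed sum of at most ξ boxes, minimizing the largest sum of side lengths. For two attributes, τ is the least possible maximum perimeter in a partition of the unit square into ξ rectangles.

We evaluate τ exactly when ξ is a product of $d$ integers that differ by at most one. For all other ξ, we evaluate it within 0.087 and show that it is strictly below the exponent of the standard product constructions. We also characterize the exponent when answers must be assembled patch by patch, and when the released queries may use Boolean predicates with polylogarithmically many thresholds.

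## 1. INTRODUCTION

A statistical database that adds Laplace noise of magnitude λ to its answers preserves ϵ-differential privacy as long as the answered queries have $L_1$ sensitivity at most ϵλ [8]. This budget eventually runs out. To keep the database useful afterwards, Xiao and Tao [22] proposed synthesizing new answers from old ones. For example, suppose that incomes are recorded in thousands, and that the following query has to be denied:

$q_0$: SELECT COUNT(*) FROM T
WHERE *Age* ∈ [23, 58] AND *Income* ∈ [17, 83]

The database can still serve $q_0$ if it has released noisy counts for these three ranges:

$q_1$: *Age* ∈ [23, 31] AND *Income* ∈ [17, 79]
$q_2$: *Age* ∈ [32, 58] AND *Income* ∈ [17, 79]
$q_3$: *Age* ∈ [23, 58] AND *Income* ∈ [80, 83]

Such a combination, which may also involve subtraction, is called a *compound*. Its region may deviate slightly from the requested one, and the deviation is the *relaxation error*. Every member of a compound contributes noise, so the user limits the number of members to ξ.

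### 1.1 Motivation

Relaxation thus involves three quantities: the sensitivity, the compound size and the relaxation error. Their relationship was measured experimentally in [22], for ξ from 1 to 5. We ask what the best possible relationship is. *How small can the sensitivity of a set of queries be, if every query has a compound in that set with size at most ξ and relaxation error at most ρ?*

Take ρ = 0 for the moment. With one attribute, classical methods give sensitivity $O(n^{2/\xi})$. With several attributes, the standard method is a product construction. It cuts the $i$-th side of a query into $\xi_i$ pieces, where $\prod_i\xi_i\le\xi$, and has exponent $\sum_i 2/\xi_i$.

For $d=2$ and $\xi=3$, products give $n^{8/3}$. The T-shaped decomposition of $q_0$ above is not a product. We will see that it achieves $n^{5/2}$, and that no choice of compounds has a smaller exponent. The multidimensional lower bounds known to us cannot distinguish such constructions, because they lose at least a constant factor in the exponent (Section 6).

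### 1.2 Contributions

We show that compounds correspond, in both directions, to tilings of a cube whose coordinates are *scales*. For fixed $d$ and ξ, this determines the least sensitivity up to polylogarithmic factors in three settings.

First, for the compounds of [22], the exponent is the value $\tau_d(\xi)$ of a min-max tiling problem (Theorem 1). We bound it within 0.087 for all $d$ and ξ (Theorem 2). We also identify exactly when products attain it. In the plane, subtraction does not lower the exponent, and the tiling problem becomes one posed by Hurwicz and studied by Alon and Kleitman [1, 2].

Second, the algorithm *Relax* of [22] grows a compound one patch at a time, keeping its region a box. The optimal exponent for such compounds is $2(d-1)+2/F_\xi$, where $F_\xi$ obeys a $d$-step Fibonacci-type recurrence (Theorem 3). This exponent always exceeds $2(d-1)$, whereas $\tau_d(\xi)$ tends to 0 as ξ grows.

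Third, suppose that released queries may use OR and NOT, with polylogarithmically many thresholds. The exponent is then the value of a covering problem, governed for large ξ by the covering density of the simplex (Theorem 4). The resulting construction divides the best exponent for boxes by a factor that tends to $e$, as first ξ and then $d$ grow.

Section 2 formalizes the question. Section 3 develops the correspondence with tilings, and Section 4 applies it to patches and Boolean predicates. Section 5 compares the exponents. Section 6 discusses earlier work, and Section 7 lists what remains unresolved.

## 2. PRELIMINARIES

The microdata has $d$ attributes $A_1,\dots,A_d$, each with domain $\{0,\dots,n-1\}$. We identify a value $x$ with the interval $[x,x+1)$, so the data space is $\Omega=[0,n)^d$. A *box* is a nonempty product of half-open intervals. A query is identified with its region, and $1_q$ denotes the indicator of $q$. Users ask for boxes with integer corners.

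A *K-query* is one whose predicate is a Boolean combination of comparisons $A_i\ge x$, with at most $K$ thresholds $x$ per attribute. Every box is a 2-query.

The released queries form a finite multiset $Q$. A query released twice receives independent noise and is charged twice.

DEFINITION 1 (SENSITIVITY / CONVERGENCE [8, 22]). The $L_1$ *sensitivity* $S(Q)$ is the maximum, over points $p,p'\in\Omega$, of the number of queries in $Q$ that contain exactly one of $p,p'$. The *convergence* $C(Q)$ is the largest number of queries in $Q$ that share a point. □

Clearly $S(Q)\le 2C(Q)$, as observed in [22].

DEFINITION 2 (COMPOUND / RELAXATION ERROR [22]). Disjoint subcollections $P_+,P_-$ of $Q$ form a *compound* if
$$\sum_{q\in P_+}1_q-\sum_{q\in P_-}1_q=1_r$$
for a box $r=\prod_i[a_i',b_i')$, called the *difference region*. The *size* of the compound is $|P_+|+|P_-|$. Its *relaxation error* for a query $\prod_i[a_i,b_i)$ is
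$$\frac1d\sum_{i=1}^d\frac{|a_i-a_i'|+|b_i-b_i'|}{n-1}.\qquad\square$$

DEFINITION 3 (COMPLETENESS). $Q$ is *(ξ, ρ)-complete* if every box query has a compound in $Q$ of size at most ξ and relaxation error at most ρ. We write $\Lambda_{\rm box}$ for the least $S(Q)$ over (ξ, ρ)-complete collections of boxes. □

A lower bound on $\Lambda_{\rm box}$ also applies to a database that accepts queries online and generates artificial ones on demand. If such a database always meets the limits ξ and ρ, then its released queries are complete once every box has been requested.

Throughout, $N=\min\{n,1/\rho\}$, with $N=n$ when ρ = 0. We assume $N\ge16(d+1)$. The constants $c,c'>0$ and those hidden in $O(\cdot)$ depend only on $d$.

## 3. THE TILING APPROACH

Section 3.1 defines the tiling problem and states the main theorem. Sections 3.2 and 3.3 prove its upper and lower bounds. Section 3.4 evaluates the exponent.

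### 3.1 Tilings of the Scale Cube

Let $U=[-1,1)^d$ be the *scale cube*. On each axis, the origin stands for the coarse middle of a query interval. Moving towards −1 or 1 means looking ever more closely at its left or right endpoint.

DEFINITION 4 (COST). Let $X\subset\mathbb R^d$ be bounded and nonempty. Its *hull* is the smallest set of the form $\prod_i[-\alpha_i,\beta_i]$, with $\alpha_i,\beta_i\ge0$, that contains $X$. Its *cost* is
$$\operatorname{cost}(X)=\sum_i(\alpha_i+\beta_i)-\inf_{s\in X}\|s\|_1.\qquad\square$$

The cost of a box is the sum of its side lengths. Cost scales linearly and does not increase on passing to a subset.

DEFINITION 5 (SIGNED TILING). A *signed tiling* is a list of boxes $X_1,\dots,X_k\subseteq U$, with signs, such that $\sum_l\pm1_{X_l}=1_U$. We define $\tau_d(\xi)$ as the infimum of $\max_l\operatorname{cost}(X_l)$ over signed tilings with $k\le\xi$. □

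EXAMPLE 1. The boxes $[-1,0)\times[-1,\frac12)$, $[0,1)\times[-1,\frac12)$ and $[-1,1)\times[\frac12,1)$ partition the square $U$. Each has cost 5/2, so $\tau_2(3)\le5/2$. □

THEOREM 1. *For all $d,\xi\ge1$, with $\tau=\tau_d(\xi)$,*
$$c\,\frac{N^{\tau}}{\log^{3d}N}\le\Lambda_{\rm box}\le c'\,\xi N^{\tau}.$$

Both halves of the proof use the following terms. For an integer $j\ge0$, the intervals $[-j-1,-j)$ and $[j,j+1)$ have *level* $j$. A *cell* σ is a product of $d$ such intervals. We write $|\sigma|$ for the sum of their levels, which equals $\inf_{s\in\sigma}\|s\|_1$.

### 3.2 From Tilings to Compounds

We first dispose of ρ. Group the values of each attribute into blocks of length $\ell=1+\lfloor\rho(n-1)/2\rfloor$, where the last block may be shorter. Rounding a query outwards to whole blocks causes relaxation error at most $2(\ell-1)/(n-1)\le\rho$. Each attribute has $M=\lceil n/\ell\rceil\le5N$ blocks.

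It therefore suffices to represent every box of $[0,M)^d$ exactly. Fix the integer $L$ with $M<2^L\le2M$.

Given integers $0\le a<b\le M$, let $j_0$ be the least $j\ge0$ for which $[a,b]$ contains a multiple of $2^{L-j}$. This multiple is unique. For $j_0=0$, that follows from $b<2^L$. For $j_0>0$, one of two consecutive multiples would contradict the minimality of $j_0$.

DEFINITION 6 (LADDER). For $0\le j\le L$, let $z_{-j}$ and $z_j$ be the least and the greatest multiple of $2^{L-\max(j,j_0)}$ in $[a,b]$. The sequence
$$a=z_{-L}\le\dots\le z_0\le\dots\le z_L=b$$
is the *ladder* of $[a,b)$. For an integer $-L\le e<L$, the *rung* of the unit interval $[e,e+1)$ is $[z_e,z_{e+1})$. □

LEMMA 1. *Fix a point $x$, integers $-L\le s<t\le L$, and a unit interval of level $j$ inside $[s,t)$. Put $\alpha=\max(0,-s)$ and $\beta=\max(0,t)$, and let $j_1$ be the distance from 0 to $[s,t]$. Among the ladders in which the rung of this unit interval contains $x$, the sequence $(z_s,\dots,z_t)$ takes at most $(j-j_1+1)\,2^{\alpha+\beta-j}$ values.*

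PROOF. We treat the unit interval $[-j-1,-j)$, the other case being symmetric. Here $s=-\alpha$ and $\alpha>j$. The rung is nonempty, so $j\ge j_0$. We have
$$x-2^{L-j}<z_{-j}-2^{L-j}<a\le z_s\le x.$$
Since $z_s$ is a multiple of $2^{L-\alpha}$, it has at most $2^{\alpha-j}$ possible values.

The integer $J=\max(j_0,j_1)$ lies in $[j_1,j]$, so it has at most $j-j_1+1$ possible values. For $j_1\le i\le\alpha$, the entry $z_{-i}$ is $z_s$ rounded up to a multiple of $2^{L-\max(i,J)}$. This settles the case $t\le0$.

If $t>0$, then $j_1=0$ and $J=j_0$. The entries $z_i$ with $0<i\le J$ equal $z_0$. If $t>J$, the remaining entries are obtained by rounding down $z_t$, which is one of the $2^\beta$ multiples of $2^{L-\beta}$ in $[0,2^L)$. □

LEMMA 2. *Suppose that $1_U=\sum_l\pm1_{X_l}$ for at most ξ nonempty sets $X_l\subseteq U$ of cost at most $t$. Then there is a (ξ, ρ)-complete collection $Q$ of $(2L+1)$-queries with $C(Q)=O(\xi L^{2d}2^{Lt})$. If the $X_l$ are boxes, then $Q$ consists of boxes and $C(Q)=O(\xi2^{Lt})$.*

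PROOF. Let $Y_l$ be the union of the cells whose lower corner lies in $LX_l$, and discard the empty $Y_l$. The signed sum of their indicators is the indicator of $[-L,L)^d$, and $\operatorname{cost}(Y_l)\le Lt+2d$. If $X_l$ is a box, so is $Y_l$.

Given a query box $r$, form the ladders of its sides. The *lift* of a cell is the product of its $d$ rungs. The lift of a union of cells is the union of their lifts. Every lift is a $(2L+1)$-query, and the lift of a box is a box or is empty. The lifts of all cells partition $r$. Hence the nonempty lifts of the $Y_l$, with their signs, form a compound with difference region $r$.

Let $Q_l$ be the set of nonempty lifts of $Y_l$ as $r$ varies, and let $Q$ be the multiset union of the $Q_l$. Then $Q$ is complete.

To bound $C(Q_l)$, fix a point $x$. A lift of $Y_l$ that contains $x$ contains it in the lift of some cell $\sigma\subseteq Y_l$. The lift of $Y_l$ is determined by the ladder entries indexed by the sides of the bounding box of $Y_l$. Applying Lemma 1 on each axis gives
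$$C(Q_l)\le\sum_{\sigma\subseteq Y_l}\ \prod_{i=1}^d\big(j_i(\sigma)-j_{1,i}+1\big)\,2^{\alpha_i+\beta_i-j_i(\sigma)}.$$
Here $j_i(\sigma)$ is the level of the $i$-th side of σ, and $\alpha_i,\beta_i,j_{1,i}$ refer to the $i$-th side of the bounding box.

There are at most $(2L)^d$ terms, each at most $L^d2^{\operatorname{cost}(Y_l)}$. This proves the first bound. If $Y_l$ is a box, the sum factors over the axes. Each level occurs at most twice on an axis, and $\sum_{u\ge0}(u+1)2^{-u}=4$. The sum is then at most $8^d2^{\operatorname{cost}(Y_l)}$. □

To obtain the upper bound of Theorem 1, apply Lemma 2 with $t=\tau+1/L$. Then use $2^L\le10N$, $\tau\le2d$ and $S(Q)\le2C(Q)$.

### 3.3 From Compounds to Tilings

An arbitrary complete collection need not have any ladder structure. We extract a tiling from it by examining a random query at all scales.

Rescale Ω to $[0,1)^d$, and let $h=\lfloor\log_2(N/(d+1))\rfloor-3\ge1$. For each axis $i$, draw the following numbers uniformly and independently:
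$$a_i\in[\tfrac18,\tfrac38],\qquad b_i\in[\tfrac58,\tfrac78],\qquad\delta_{ij}\in(2^{-j-4},2^{-j-3})\quad(0\le j<h).$$
The *target* is the box $\prod_i[a_i,b_i)$, rounded outwards to multiples of $1/n$.

For a function $f$ on $[0,1)$, define a function $D_if$ on $[-h,h)$ by
$$D_if(s)=\begin{cases}f(a_i+\delta_{ij})-f(a_i-\delta_{ij})&\text{if }s\in[-j-1,-j),\\ f(b_i-\delta_{ij})-f(b_i+\delta_{ij})&\text{if }s\in[j,j+1).\end{cases}$$
Let $D=D_1\otimes\dots\otimes D_d$. On each cell, $Df$ is an alternating sum of the values of $f$ at $2^d$ *sample points*. The operator $D$ is linear and annihilates constants.

DEFINITION 7 (IMAGE). The *image* $X(q)$ of a query $q$ is the subset of $[-h,h)^d$ on which $D1_q\ne0$. □

LEMMA 3. *For every outcome of the random choices, the following hold.*

1. *$D_i$ maps the indicator of an interval to zero or to ± the indicator of an interval. Hence $D1_q=\pm1_{X(q)}$ for every box $q$, and $X(q)$ is a box or is empty.*
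2. *If a compound has relaxation error at most ρ for the target, then its difference region $r$ satisfies $D1_r=1$ throughout $[-h,h)^d$.*

PROOF. Define
$$\varphi_i(x)=\#\{j:b_i-\delta_{ij}<x\le b_i+\delta_{ij}\}-\#\{j:a_i-\delta_{ij}<x\le a_i+\delta_{ij}\}.$$
The windows around $a_i$ are nested and lie in $(0,\frac12)$. Those around $b_i$ are nested and lie in $(\frac12,1)$. Writing $H_x$ for the indicator of $[x,\infty)$, we obtain $D_iH_x=H_{\varphi_i(x)}-H_0$. Therefore
$$D_i1_{[x,y)}=H_{\varphi_i(x)}-H_{\varphi_i(y)},$$
which proves (1).

In (2), the endpoints of the $i$-th side of $r$ lie within $1/n+d\rho\le(d+1)/N\le2^{-h-3}$ of $a_i$ and $b_i$. Every $\delta_{ij}$ exceeds this distance, so $\varphi_i$ maps these endpoints to $-h$ and $h$. □

The next lemma is the key step. One outcome makes *all* images cheap at once, so it does not matter which compound the database selects.

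LEMMA 4. *For every collection $Q$ of $K$-queries, some outcome of the random choices satisfies*
$$2^{\operatorname{cost}(X(q))}\le2\,(512K^2h^3)^d\,S(Q)$$
*for all $q\in Q$ with nonempty image.*

PROOF. Let $q^\circ$ be whichever of $q$ and its complement has smaller volume, and let $v_q\le\frac12$ be that volume. Since $D$ annihilates constants, $X(q)=X(q^\circ)$. Two independent uniform points are separated by $q$ with probability $2v_q(1-v_q)\ge v_q$. Hence
$$\sum_{q\in Q}v_q\le S(Q).\tag{1}$$
If $S(Q)=0$, every image is empty, so assume $S(Q)>0$.

Fix $q$, a cell σ, and integers $0\le\alpha_i,\beta_i\le h$. Let $E$ be the event that $X(q)$ contains σ and has hull $\prod_i[-\alpha_i,\beta_i]$. We derive two necessary conditions for $E$.

First, if $\alpha_i\ge1$, then $1_q$ differs at two points that agree off axis $i$ and have $i$-th coordinates $a_i\pm\delta_{i,\alpha_i-1}$. So $a_i$ lies within $2^{-\alpha_i-2}$ of a threshold of $q$. This has probability at most $2K\cdot2^{-\alpha_i}$. If $\alpha_i=0$, we impose no condition, and the same bound holds trivially. The same reasoning applies to $b_i$. These $2d$ conditions are independent and involve only the $a_i$ and $b_i$. They hold together with probability at most
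$$(2K)^{2d}\,2^{-\sum_i(\alpha_i+\beta_i)}.$$

Second, one of the sample points of σ must lie in $q^\circ$. Conditioned on all $a_i$ and $b_i$, these points are uniformly distributed in $2^d$ disjoint boxes, each of volume $16^{-d}2^{-|\sigma|}$. The conditional probability is therefore at most $16^d2^{|\sigma|}v_q$.

Multiplying the two bounds gives
$$\Pr[E]\le(64K^2)^d\,v_q\,2^{-(\sum_i(\alpha_i+\beta_i)-|\sigma|)}.$$

If $\operatorname{cost}(X(q))\ge t$, then $E$ occurs for some triple $(\sigma,\alpha,\beta)$ with $\sum_i(\alpha_i+\beta_i)-|\sigma|\ge t$. Indeed, we can take σ to be a cell of $X(q)$ that minimizes $|\sigma|$. There are at most $(2h)^{3d}$ triples. By (1), the probability that some image has cost at least $t$ is at most $(512K^2h^3)^dS(Q)\,2^{-t}$. Choose $t$ so that this equals 1/2. □

PROOF OF THEOREM 1. Only the lower bound remains. Let $Q$ be a complete collection of boxes. Fix the outcome given by Lemma 4, and take a compound for the target within the limits ξ and ρ.

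Apply $D$ to the identity in Definition 2. By Lemma 3, the nonempty images of the members, scaled by $1/h$, form a signed tiling of $U$ with at most ξ boxes. So some image has cost at least $h\tau$. Lemma 4 with $K=2$ gives
$$S(Q)\ge\frac{2^{h\tau}}{2\,(2048h^3)^d}.$$
Finally, $2^h\ge N/(16(d+1))$ and $\tau\le2d$. □

### 3.4 The Value of the Exponent

Every positive integer ξ can be written uniquely as
$$\xi=G\,(m+\mu),\qquad G=m^{d-1-k}(m+1)^k,\tag{2}$$
where $m=\lfloor\xi^{1/d}\rfloor$, $k\in\{0,\dots,d-1\}$ and $0\le\mu<1$. We call ξ *balanced* if μ = 0. Equivalently, ξ is a product of $d$ positive integers that differ by at most one. Put
$$\eta=\frac1{m(m+1)},\qquad\psi(\mu)=\frac{\ln(1+\mu/m)}{\ln(1+1/m)}.$$

LEMMA 5. *If at most ξ boxes cover $U$, then one of them has cost at least $2d/m-2\eta(k+\psi(\mu))$.*

PROOF. The proof is given in the appendix. □

THEOREM 2. *With the notation of (2),*
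$$\frac{2d}m-2\eta\,(k+\psi(\mu))\ \le\ \tau_d(\xi)\ \le\ \frac{2d}m-2\eta\,(k+\mu).\tag{3}$$
*The upper bound is achieved by a partition of $U$. The bounds coincide when ξ is balanced, and always differ by less than 0.087. In particular, $\tau_d(\xi)\sim2d\,\xi^{-1/d}$ as $\xi\to\infty$.*

PROOF. The positive boxes of a signed tiling cover $U$, so Lemma 5 gives the lower bound.

For the upper bound, we iterate the row construction of [2]. We work in the unit cube and double all costs at the end. Suppose that we have $y$ partitions of a unit cube, and that all boxes of the $l$-th partition have cost $p_l$. Put
$$p=\frac{1+p_1+\dots+p_y}{y}.\tag{4}$$
If $p>p_l$ for every $l$, we can *stack* the partitions along a new axis with thicknesses $p-p_l$. These thicknesses sum to 1, and every resulting box has cost $p$.

Start with $G$ partitions of $[0,1)$ into equal parts. Of these, $\mu G=\xi-Gm$ have $m+1$ parts and the others have $m$. Stack them in $d-1$ rounds, using groups of $m+1$ in $k$ rounds and groups of $m$ in the other rounds.

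At each stage, every cost is a common constant plus an average of numbers from $\{1/m,1/(m+1)\}$. The costs therefore differ by at most η, and every thickness is at least $(1-(y-1)\eta)/y>0$. The final partition has ξ boxes, each of cost
$$\frac k{m+1}+\frac{d-1-k}m+\frac{1-\mu}m+\frac\mu{m+1}=\frac dm-\eta(k+\mu).$$

It remains to bound the gap. The function $\psi(\mu)-\mu$ vanishes at 0 and 1, and $|\psi''|\le1/(m\ln2)$ between them. Hence
$$\psi(\mu)-\mu\le\frac1{8m\ln2}<\frac1{5m}.\tag{5}$$
For $m\ge2$, the gap in (3) is thus below 1/30. For $m=1$, it equals $\log_2(1+\mu)-\mu$, whose maximum is below 0.087. □

COROLLARY 1. *If $d\le2$ or $\xi\le16$, then restricting Definition 5 to partitions does not change $\tau_d(\xi)$. In particular, $\tau_2(\xi)$ is the least possible maximum perimeter in a partition of the unit square into ξ rectangles.*

PROOF. The case ξ = 1 is trivial. Otherwise, write $\xi-1=G(m+\mu)$ as in (2). A signed tiling with a negative box has at most $\xi-1$ positive ones. By Lemma 5, its maximum cost is at least $2d/m-2\eta(k+\psi(\mu))$.

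The construction in Theorem 2, run with $\mu+1/G\le1$ in place of μ, partitions $U$ into ξ boxes of cost $2d/m-2\eta(k+\mu+1/G)$. This is strictly better whenever $\psi(\mu)-\mu<1/G$.

By (5), that inequality holds if $G\le5m$. This covers $d\le2$, and also $\xi\le16$ with $m\ge2$. If $\xi\le16$ and $m=1$, then $G\le8$, and $0.087<1/8$ suffices.

Finally, the cost of a rectangle in $U$ equals its perimeter after $U$ is scaled to the unit square. □

COROLLARY 2. *The product exponent $\min\{\sum_i2/\xi_i:\prod_i\xi_i\le\xi\}$, taken over positive integers $\xi_i$, equals $\tau_d(\xi)$ if ξ is balanced. Otherwise it is strictly larger.*

PROOF. The sum $\sum_i2/\xi_i$ is the cost of the boxes in a uniform grid on $U$. For balanced ξ, a grid attains (3).

Conversely, suppose that a grid attains $\tau_d(\xi)$. Assume that it cuts two axes into $x$ and $x'\ge x+2$ parts. On these two axes, replace the grid by a stack of $x'-1$ rows, of which $x$ have $x+1$ parts and the others have $x$. There are still $xx'$ rectangles. By (4), their cost in the unit square is
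$$\frac1x+\frac{x}{(x+1)(x'-1)}<\frac1x+\frac1{x'}.$$
This cost exceeds $1/x$, so the stack is valid. It improves on the grid, which is a contradiction.

Hence the $\xi_i$ differ by at most one, and $\xi'=\prod_i\xi_i$ is balanced. The cost of the grid is the upper bound in (3) at $\xi'$. That bound is strictly decreasing in ξ, so $\xi'=\xi$. □

## 4. PATCHES AND BOOLEAN PREDICATES

The two translations of Section 3 preserve more than the number of pieces. We now apply them to a narrower and a wider class of compounds.

### 4.1 Limitation of Patching

DEFINITION 8 (PATCHABLE COMPOUND). A compound of boxes is *patchable* if its members can be listed so that every nonempty initial segment, with the same signs, is a compound. We define $\Lambda_{\rm patch}$ like $\Lambda_{\rm box}$, but admit only patchable compounds. □

Every output of *Relax* [22] is patchable. That algorithm also requires each patch to reduce the relaxation error. Omitting this requirement only strengthens our lower bound.

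Define $F_j=0$ for $j\le0$, and $F_j=1+F_{j-1}+\dots+F_{j-d}$ for $j\ge1$. This sequence is strictly increasing from $j=0$ on. For $d=2$ it runs 1, 2, 4, 7, 12, 20, …

THEOREM 3. *For all $d,\xi\ge1$, with $\pi=2(d-1)+2/F_\xi$,*
$$c\,\frac{N^{\pi}}{\log^{3d}N}\le\Lambda_{\rm patch}\le c'\,\xi N^{\pi}.$$

PROOF. *Upper bound.* Let $u=2/F_\xi$. Starting from $U$, cut off $\xi-1$ slabs, cycling through the axes. The $j$-th cut shortens its side from $2-uF_{j-d}$ to $2-uF_j$. The slab removed has cost
$$2(d-1)+u(F_j-F_{j-1}-\dots-F_{j-d})=\pi.$$
The box left at the end has cost $2d-u(F_\xi-1)=\pi$ as well.

List this box first, followed by the slabs in reverse order. The union of every initial segment is a box, so its lift in Lemma 2 is a box or is empty. The compounds produced by that lemma are therefore patchable, and the upper bound follows.

*Lower bound.* Fix the outcome given by Lemma 4, and take a patchable compound for the target, of size $k\le\xi$ and error at most ρ. For a box $r=\prod_i[x_i,y_i)$, put
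$$\ell_i(r)=|\varphi_i(x_i)-\varphi_i(y_i)|/h\in[0,2].$$
Call $r$ *visible* if all $\ell_i(r)$ are positive. Its image then has cost $h\sum_i\ell_i(r)$. As in Theorem 1, it suffices to find a visible member $q$ with $\sum_i\ell_i(q)\ge\pi$.

Suppose that there is none. Then, for some $0<u<2/F_\xi$, every visible member satisfies
$$\sum_i\ell_i(q)\le2(d-1)+u.\tag{6}$$

Let $r_1,\dots,r_k$ be the difference regions of the initial segments, longest segment first. Define the *deficits* $e_{ij}=2-\ell_i(r_j)$, and let $E_j=u+\sum_ie_{ij}$. We show by induction that $E_j\le uF_j$. By Lemma 3, all $e_{i1}$ are zero, so $E_1=u$.

Assume the claim up to some $j<k$, and let $q$ be the member by which $r_j$ and $r_{j+1}$ differ. One of these two regions is the disjoint union of the other and $q$. The three boxes therefore have the same sides except on one axis $i$. On that axis, the triangle inequality gives $e_{i,j+1}\le e_{ij}+\ell_i(q)$.

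Since $E_j<2$, we have $\ell_l(q)=2-e_{lj}>0$ for all $l\ne i$. So either $\ell_i(q)=0$, or $q$ is visible and (6) applies. In both cases $\ell_i(q)\le u+\sum_{l\ne i}e_{lj}$, and hence $e_{i,j+1}\le E_j$.

Thus each deficit of $r_{j+1}$ is either zero or at most $E_{j'}$, where $j'\le j$ is the last step taken on its axis. Different axes have different $j'$. Consequently
$$E_{j+1}\le u\,(1+F_j+\dots+F_{j-d+1})=uF_{j+1}.$$

In particular $E_k<2$. The box $r_k$ is itself a member of the compound. It is visible, and $\sum_i\ell_i(r_k)=2d+u-E_k>2(d-1)+u$. This contradicts (6). □

For $d\ge2$, Theorem 2 gives $\tau_d(4)=2(d-1)$. Patching therefore loses a polynomial factor whenever $d\ge2$ and $\xi\ge4$. No fixed number of patches matches the exponent of an unrestricted compound of four queries.

### 4.2 Boolean Predicates

Users ask for boxes, but the database could release counts of other shapes. Let $\Lambda_K$ be the least sensitivity of a (ξ, ρ)-complete collection of $K$-queries. Let $\gamma_d(\xi)$ be the infimum of the numbers $t$ such that $U$ can be covered by at most ξ subsets of cost at most $t$.

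EXAMPLE 2. In the plane, the diamond $\|s\|_1<2/5$ has cost 8/5. Each quadrant of $U$, with the diamond removed, has cost $2-2/5=8/5$. Thus $\gamma_2(5)\le8/5$. □

Let $\Delta=\{s\ge0:\sum_is_i\le1\}$, and let $\nu(R)$ be the least number of translates of Δ that cover $[0,R]^d$. The limit
$$\vartheta_d=\lim_{R\to\infty}\frac{\nu(R)}{d!\,R^d}\ \ge1$$
is the translative covering density of the simplex. It is known that $\vartheta_2=3/2$ [12], and that $\vartheta_d\le d\ln d+d\ln\ln d+5d$ for $d\ge3$ [20].

THEOREM 4. *For all $d,\xi\ge1$ and $K\ge2\log_2N+8$, with $\gamma=\gamma_d(\xi)$,*
$$c\,\frac{N^{\gamma}}{K^{2d}\log^{3d}N}\le\Lambda_K\le c'\,\xi N^{\gamma}\log^{2d}N.$$
*The upper bound uses no subtraction. The lower bound holds even if compounds may have arbitrary real coefficients. Moreover, for fixed $d$,*
$$\gamma_d(\xi)\sim2\,(\vartheta_d\,d!/\xi)^{1/d}\qquad(\xi\to\infty).$$

PROOF. Take a cover with costs at most $\gamma+1/L$. Shrink its sets until they partition $U$, which raises no cost. Since $2L+1\le K$, Lemma 2 gives the upper bound.

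For the lower bound, fix the outcome given by Lemma 4, and take a compound for the target. By Lemma 3(2), a linear combination of the functions $D1_q$ of its members equals 1 on $[-h,h)^d$. Their images therefore cover that cube, and one image has cost at least $h\gamma$. Lemma 4 now gives the bound.

We turn to the asymptotics. The part of a translate of $-t\Delta$ that lies in $[0,1]^d$ has cost at most $t$. By reflection, $2^d\nu(1/t)$ sets of cost at most $t$ suffice to cover $U$.

Conversely, let $X$ have cost at most $t<1/3$ and hull $\prod_i[-\alpha_i,\beta_i]$. Every $s\in X$ satisfies
$$\sum_i(\alpha_i+\beta_i-|s_i|)\le t,$$
and the $i$-th term is at least $\min(\alpha_i,\beta_i)$.

Suppose that $X$ meets $W=[2t,1-t]^d$. Then $\beta_i\ge2t$, and so $\alpha_i\le t$, for every $i$. Hence $X$ misses the other $2^d-1$ reflections of $W$ in the coordinate hyperplanes. Also, $X\cap W\subseteq\beta-t\Delta$. By symmetry, a cover of $U$ by such sets needs at least $2^d\nu(1/t-3)$ of them.

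Both counts are $(1+o(1))\,2^d\vartheta_d\,d!\,t^{-d}$ as $t\to0$. Solving for $t$ proves the claim. □

By Theorems 2 and 4, the ratio $\tau_d(\xi)/\gamma_d(\xi)$ tends to $d/(\vartheta_d\,d!)^{1/d}$ as $\xi\to\infty$. This limit is $2/\sqrt3$ in the plane. By Stirling's formula and the bound of [20], it tends to $e$ as $d\to\infty$.

## 5. COMPARISON

Table 1 lists the exponents for two attributes, including all compound sizes examined in [22].

| ξ | 1 | 2 | 3 | 4 | 5 | 6 | ξ → ∞ |
|---|---|---|---|---|---|---|---|
| Products | 4 | 3 | 8/3 | 2 | 2 | 5/3 | ∼ 4/√ξ |
| Patchable compounds | 4 | 3 | 5/2 | 16/7 | 13/6 | 21/10 | → 2 |
| All compounds of boxes | 4 | 3 | 5/2 | 2 | 11/6 | 5/3 | ∼ 4/√ξ |

Table 1: Sensitivity exponents for $d=2$

The balanced entries of the last row come from Theorem 2. The entries for ξ = 3 and ξ = 5 combine Corollary 1 with a theorem of Alon and Kleitman [2]. It states that, for $\xi=k^2+s$ with $s=\pm1$, an optimal partition has $k-1$ rows of $k$ identical rectangles and one row of $k+s$, all of the same perimeter. Boolean predicates do better still: their exponent is at most 8/5 at ξ = 5, and is asymptotic to $2\sqrt3/\sqrt\xi$.

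The table can also be read as a statement about relaxation error. Fix $d=2$ and $\xi=5$, and let $n$ be sufficiently large compared with the budget ϵλ. Up to polylogarithmic factors, the smallest error that can be guaranteed is $(\epsilon\lambda)^{-6/11}$ with arbitrary compounds of boxes. With patchable compounds it is $(\epsilon\lambda)^{-6/13}$.

## 6. RELATED WORK

Compounds, patches and relaxation error are due to Xiao and Tao [22]. Later work reconstructs range counts from hierarchies of noisy counts [10] and from general matrix factorizations [15]. For one-dimensional prefix counts, Arkhipov and Kalinin [3] prove an $\Omega(\log^{3/2}n)$ bound on the cost of 0/1 factorizations, and real factorizations are treated in [5, 16]. Huang and Yi [11] study private counting with fuzzy range boundaries. These papers optimize the noise and put no fixed limit on the number of counts per answer. Our results concern that limit, and do not improve their noise bounds.

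For ρ = 0, a complete collection is also a data structure for dynamic range sums. It reads at most ξ counters per query and changes at most $C(Q)$ per update. Theorems 1, 3 and 4 hold with $C(Q)$ in place of $S(Q)$, because the constructions bound $C(Q)$ and $S(Q)\le2C(Q)$. The study of this trade-off goes back to Burkhard, Fredman and Kleitman [6] and Fredman [9], and we claim no novelty for $d=1$. Our ladder is the usual dyadic decomposition of an interval. Product constructions appear, for example, in [4, 19].

In the plane, Pătraşcu [18] and Larsen [13] prove query lower bounds of the form $\Omega((\log n/\log t_u)^2)$ for update times $t_u$ that are at least polylogarithmic. Their models are more general than ours, but such bounds fix the exponent only up to a constant factor. Discrepancy methods [14, 17] give polylogarithmic lower bounds on the product of query and update time in every dimension.

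Two ideas behind Section 3.3 have well-known precedents. Chazelle [7] bounds what a stored sum can contribute to a random query. Roth [21] tests a function by mixed differences at all dyadic scales. The new step is to retain the *shape* that each stored query occupies among the scales.

The planar perimeter problem was posed by Hurwicz. Alon and Kleitman solve it for $\xi=m^2$ and $\xi=m(m+1)$ in [1], and for $\xi=m^2\pm1$ in [2]. For $d=2$, the balanced case of Lemma 5 and the row construction are theirs. We are not aware of an earlier connection between their problem and range queries.

## 7. CONCLUSIONS

For fixed dimension and compound size, the privacy budget needed to relax every query is determined, up to polylogarithmic factors, by a geometric problem on the cube of scales. Arbitrary compounds of boxes correspond to signed tilings, patches to cutting off slabs, and Boolean predicates with few thresholds to coverings.

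Three questions are left unresolved. First, we do not know whether subtraction can lower $\tau_d(\xi)$ when $d\ge3$ and $\xi>16$. By Theorem 2, any gain is below 0.087. Second, the logarithmic factor in Theorem 1 may be removable. Third, the lower bound of Theorem 4 weakens as $K$ grows, so it does not determine the exponent for predicates of unrestricted complexity.

## Appendix: Proof of Lemma 5

Scale $U$ to $[0,1)^d$, which halves the cost of every box. Define
$$g(w)=\frac1m\Big(1+\frac1m\Big)^{(w-1/m)/\eta}.$$
This function is positive, increasing and convex. It satisfies $g(w)=w$ at $w=1/(m+1)$ and at $w=1/m$. Hence $g(w)\ge w$ outside the interval between these two points. In particular, $g(1/y)\ge1/y$ for every positive integer $y$.

PROPOSITION 1. *If finitely many boxes cover $[0,1)^d$, and the $l$-th box has side lengths $w_{l1},\dots,w_{ld}$, then $\sum_l\prod_ig(w_{li})\ge1$.*

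PROOF. For $d=1$, a cover by $y$ intervals has average length at least $1/y$. Convexity and monotonicity give $\sum_lg(w_{l1})\ge y\,g(1/y)\ge1$.

Let $d>1$. Write $I_l$ for the last side of the $l$-th box, and put $x_l=\prod_{i<d}g(w_{li})$. Applying the induction hypothesis to each slice of the cube shows that
$$\sum_{l:\,s\in I_l}x_l\ge1\qquad\text{for every }s\in[0,1).$$

Now minimize $\sum_lx_l\,g(w_{ld})$ over all nonnegative vectors $x$ that satisfy these constraints. The endpoints of the $I_l$ divide $[0,1)$ into finitely many pieces, each giving one constraint. With the pieces ordered from left to right, the ones in each column of the constraint matrix are consecutive. The matrix is therefore totally unimodular, and the program has an integral optimum.

The support of that optimum is a cover of $[0,1)$ by intervals. Its value is thus at least 1, by the case $d=1$. Our particular vector $x$ is feasible, so its value is also at least 1. □

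Finally, suppose that at most ξ boxes cover the unit cube, each with side lengths summing to at most $p$. Proposition 1 gives
$$1\le\xi\,m^{-d}\Big(1+\frac1m\Big)^{(p-d/m)/\eta}.$$
By (2), $\xi\,m^{-d}=(1+1/m)^{k+\psi(\mu)}$. Therefore $p\ge d/m-\eta(k+\psi(\mu))$. Doubling to return to $U$ proves the lemma. □
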